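# Robust Mean Estimation Beyond the Breakdown Point: The Exact Trade-off Between List Size and Error, and an Outlier-Fraction Agnostic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimation in high dimensions is studied when only a fraction $\alpha=1-\epsilon$ of the datapoints come from a distribution with covariance at most $\sigma^2I$, and the estimator may return $L$ points. The trade-off between list size and error is determined exactly, including the constant, as $\alpha\to0$. For $L=\lambda/\alpha$, the minimax error is $\frac{\lambda}{2\sqrt{\lambda-1}}\frac{\sigma}{\sqrt\alpha}$ when $1<\lambda\le2$, and $\frac{\sigma}{\sqrt\alpha}$ when $\lambda\ge2$. Thus $2/\alpha$ points are asymptotically as good as any number of points, and fewer are not. A deterministic polynomial-time algorithm approaches the whole curve without knowing $\epsilon$. Given a target accuracy, it outputs a ranked list in which an accurate estimate appears by the asymptotically optimal position, for all outlier fractions at once. A second algorithm needs only $\sigma$. For every $L\ge1$, its first $L$ outputs have order-optimal error and the optimal breakdown point $L/(L+1)$.

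## I. Introduction

Polynomial-time robust mean estimators with dimension-independent error originate in [2], [3]. Most of them take the outlier fraction $\epsilon$ as an input. Deshmukh, Liu and Veeravalli [1] avoid this by minimizing the norm of an *outlier indicator vector* under a second moment constraint. Their algorithm has error $O(\sigma\sqrt\epsilon)$ for unknown $\epsilon<1-1/\sqrt2$. A general way of adapting to $\epsilon$ is given in [5], and the optimal rate $\sigma\sqrt{\epsilon/(1-2\epsilon)}$ is attained efficiently in [4].

An estimator that does not know $\epsilon$ cannot know that $\epsilon<1/2$. Beyond that point it must return a list, as proposed by Charikar, Steinhardt and Valiant [6]. Write $\alpha=1-\epsilon$. Lists of size $O(1/\alpha)$ with error $O(\sigma/\sqrt\alpha)$ can be computed efficiently [8], [9], and in almost linear time with a logarithmic loss [10]. Diakonikolas, Kane and Stewart [7] show that this order of error is optimal. They also give a reduction that shortens a list to $(1+\delta)/\alpha$ points, at the price of a $\delta$-dependent factor in the error. Unknown $\alpha$ with a known lower bound is treated in [11]. For Gaussians with identity covariance, longer lists give arbitrarily small error [12].

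These results do not say how much accuracy each additional list entry buys. Under bounded covariance, the answer cannot be read from order-wise bounds, because the entire trade-off takes place between $L=1/\alpha$ and $L=2/\alpha$. We determine it here. Following [1], we treat the number of outliers as an objective instead of an input. Its optimal value scores each candidate mean, and the scores order the list.

*Contributions:*

- We find the exact asymptotic minimax error at every list size, and show that it stops improving at $L=2/\alpha$ (Theorems 1 and 2).
- We give a polynomial-time algorithm that approaches this trade-off for all outlier fractions simultaneously (Theorem 3).
- For every finite $L$ and every $\epsilon<L/(L+1)$, we determine the error up to an absolute constant and attain it with a single ranked list (Theorem 4).

## II. Proposed optimization problem and fundamental limits

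**Definition 1** ($\epsilon$-contaminated sample). Let $P$ be a distribution on $\mathbb R^d$ with mean $\mu$ and covariance at most $\sigma^2I$. Each of $y_1,\dots,y_n$ is independently an inlier with probability $\alpha=1-\epsilon$. The inliers are i.i.d. from $P$. An adversary inspects them and chooses the other points. The *error* of a list is the distance from $\mu$ to its nearest entry.

The replacement model of [1] is covered in Remark 2. Our algorithms use only the following deterministic notion.

**Definition 2** (Good set). A nonempty set $S\subseteq[n]$ with average $\mu_S$ is *good* if
$$\frac1{|S|}\sum_{i\in S}(y_i-\mu_S)(y_i-\mu_S)^\top\preceq\sigma^2I.$$

Given a candidate mean $x$, a tolerance $e\geq 0$ and a finite set $\mathcal U$ of unit vectors, consider the following problem in the outlier indicator vector $h\in[0,1]^n$:
$$
\min_h\|h\|_1\quad\text{s.t.}\quad\sum_{i}(1-h_i)\big(\langle u,y_i-x\rangle-e\big)_+^2\le\sigma^2\sum_i(1-h_i)\quad\forall u\in\mathcal U.\tag{1}
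$$
At the optimum, we call $m(x)=1-\|h\|_1/n$ the *mass* of $x$. If $S$ is good and $\|x-\mu_S\|\le e$, then the indicator of the complement of $S$ is feasible, so $m(x)\ge|S|/n$.

Problem (1) is a linear program. It differs from the $\ell_1$ problem of [1] mainly in that the error of $x$ is absorbed by a dead zone, so $\sigma$ need not be inflated. This matters for exact constants. Related tests of candidates appear in [7], [13].

Let $\mathcal E(\epsilon,L,\zeta)$ be the infimum of all $\rho$ with the following property. For every $d$ and all large $n$, some estimator returning $L$ points has error at most $\rho$ with probability at least $1-\zeta$, for every $P$ and every adversary.

**Theorem 1.** *Let $\alpha=1-\epsilon\to0$, $\zeta\to0$ and $L\alpha\to\lambda\in(0,\infty]$. Then*
$$
\frac{\sqrt\alpha}{\sigma}\,\mathcal E(\epsilon,L,\zeta)\ \longrightarrow\ \kappa(\lambda)=
\begin{cases}\infty,&\lambda\le1,\\[2pt] \dfrac{\lambda}{2\sqrt{\lambda-1}},&1<\lambda\le2,\\[6pt] 1,&\lambda\ge2.\end{cases}
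$$
*For $\lambda>1$, every constant $\kappa'>\kappa(\lambda)$ is attained in polynomial time once $\alpha n\ge Cd\log(d/\zeta)$, where $C$ depends only on $\lambda$ and $\kappa'$.*

Equivalently, the list size needed for error $\rho>\sigma/\sqrt\alpha$ is asymptotically
$$
L^*(\alpha,\rho)=\frac1\alpha\cdot\frac{2}{1+\sqrt{1-\sigma^2/(\alpha\rho^2)}}.\tag{2}
$$

The lower bound follows from a non-asymptotic statement.

**Theorem 2.** *Fix $0<\epsilon<1$, any $n$, and any estimator, possibly randomized, that returns $L$ points in $\mathbb R^N$, where $N>L$. In each case below, some $P$ and some adversary force the stated error.*

1. *If $1<N\alpha\le2$ and $\theta=2-2/(N\alpha)$, then with probability at least $1-L/N$ the error is at least $\sigma\big(1-\frac{\theta}{N-1}\big)\sqrt{\frac{N-1}{2\theta}}$.*
2. *For every integer $g\ge2$, with probability at least $1-gL/N$ the error is at least $\sigma\sqrt{(1-1/g)\,\epsilon/\alpha}$.*
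3. *If $N\alpha\le1$, then with probability at least $1-L/N$ the error exceeds any prescribed bound.*

Part 2 is a product construction in the spirit of the $\Omega(\sigma/\sqrt\alpha)$ bound of [7].

All proofs are in the Appendix. The idea of the upper bound is as follows. One must cover the averages of all good sets by few balls of radius $\rho$. Covering a maximal separated family point by point loses a constant factor, because one ball can serve several members of the family.

We therefore construct a small set of *hubs* and assign each candidate mean its distance $R$ to the nearest hub. This distance controls two things. Candidates near a common hub can share a ball in groups of $g$ when $R^2(1-1/g)\le\rho^2$. On the other hand, a candidate at distance $R$ shares only about a fraction $\sigma^2/R^2$ of its datapoints with a typical other candidate. So the candidates that are expensive to cover are nearly disjoint. A weighted version of the second moment count behind the Johnson bound [14] balances these effects and gives (2).

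**Remark 1.** Since $\kappa(1.5)<1.061$, a list of $1.5/\alpha$ points is within $6.1\%$ of the best error possible at any length. As $\rho\sqrt\alpha/\sigma$ decreases through $1$, the required list size jumps from $2/\alpha$ to a quantity that is unbounded in the dimension.

**Remark 2.** In the model of [1], the adversary replaces $\epsilon n$ of $n$ i.i.d. points. There Theorem 1 holds with $\sigma/\alpha$ in place of $\sigma/\sqrt\alpha$, as shown in Appendix C. The reduction supplies the algorithm with a variance bound of about $\sigma^2/\alpha$, so it does use $\epsilon$.

## III. Algorithm

### A. $\ell_1$ minimization and grouping

Fix $\delta\in(0,1]$, put $\tau=\delta^2/100$, and rescale so that $\rho=1$. For $R\ge0$ let $\tilde R=(R-4\tau)/(1+2\tau)$, and define the *cost*
$$
\varphi(R)=\begin{cases}0,&\tilde R\le1+\tau,\\ 1\big/\big\lfloor(1-\tilde R^{-2})^{-1}\big\rfloor,&\text{otherwise.}\end{cases}\tag{3}
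$$
This is the share of one list entry used by a candidate at distance $R$ from the hubs.

**Algorithm 1** (Ranking for a target accuracy)

*Inputs:* the datapoints, $\sigma$, the accuracy $\rho=1$, and $\delta$.

1. Compute the candidates $X$ and the initial hubs $Z_*$ of Lemma 2.
2. Solve (1) for each $x\in X$, with $e=\tau$ and $\mathcal U$ as in Appendix A. Scan $X$ by decreasing mass, and keep a point if it is farther than $4\tau$ from all points kept so far. Let $F_a$ be the set of kept points of mass at least $a$.
3. For each level $\alpha_k=\sigma^2(1+\tau)^k\le1$, $k\ge0$, compute hubs $Z_k$ for $F_{\alpha_k}$ by Lemma 5. Let $Z=\bigcup_kZ_k$.
4. Divide $F_{\sigma^2}\setminus F_\sigma$ into classes according to the level $k$ with $m(x)\in[\alpha_k,\alpha_{k+1})$, the nearest hub in $Z$, and the cost $\varphi(\operatorname{dist}(x,Z))$. Split each class of cost $1/g$ into groups of $g$ points and a bounded number of singletons, by Lemma 6.

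*Output:* first $F_\sigma$ by decreasing mass, then $Z_*\cup Z$, then the singletons and the centers of the groups' smallest enclosing balls, by decreasing level.

**Theorem 3.** *For every $\delta\in(0,1]$ there is $C_\delta$ such that the following holds for every dataset whenever $\rho\ge C_\delta\sigma$. For every good set $S$ with $\alpha=|S|/n\ge\sigma^2/\rho^2$, the output $x_1,x_2,\dots$ of Algorithm 1 contains an entry $x_j$ with*
$$
\|x_j-\mu_S\|\le(1+\delta)\rho\qquad\text{and}\qquad j\le(1+\delta)L^*(\alpha,\rho).
$$

By part 2 of Theorem 2, the condition on $\alpha$ is asymptotically necessary.

### B. Ranking without a target accuracy

Theorem 3 needs $\rho/\sigma$ to be large. The next algorithm covers all list sizes and needs no $\rho$, at the price of an absolute constant. It is a penalized form of farthest-first traversal [18]. The absolute constants $C_0$ and $C_1$ are fixed in Appendix F.

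**Algorithm 2** (Ranking for all accuracies)

*Inputs:* the datapoints and $\sigma$.

1. For each $\alpha\in\{1/n,\dots,1\}$, use Lemma 1 to compute candidates that approximate the averages of all good sets of size $\alpha n$ to within $e_\alpha=C_0\sigma/\sqrt\alpha$.
2. Keep the pair $(x,\alpha)$ if (1), with $e=e_\alpha$, gives $m(x)\ge\alpha$. Here $\mathcal U$ consists of all directions between candidates.
3. Start with an empty list $\mathcal L$. The *score* of a kept pair is $\alpha-C_1\sigma^2/\operatorname{dist}(x,\mathcal L)^2$. The pair is *eligible* if its score is at least $\alpha/2$. While an eligible pair exists, append the point of the one with the largest score.
4. Refine the first entry by one iteration of the algorithm of [1], as specified in Appendix F.

**Theorem 4.** *There is an absolute constant $C$ such that for every dataset, every $L\ge1$, and every good set $S$ of size $(1-\epsilon)n$ with $\epsilon<L/(L+1)$, the output of Algorithm 2 satisfies*
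$$
\min_{j\le L}\|x_j-\mu_S\|\le C\sigma\sqrt{\frac{\epsilon}{\frac L{L+1}-\epsilon}}.\tag{4}
$$
*Conversely, for $\zeta<1/(L+1)$, the minimax error $\mathcal E(\epsilon,L,\zeta)$ is at least the right side of (4) with $C=1/6$, and it is infinite for $\epsilon\ge L/(L+1)$.*

For $L=1$, this is the rate $\sigma\sqrt{\epsilon/(1-2\epsilon)}$ of [1], [4].

### C. Complexity analysis

We use real arithmetic and treat eigendecompositions and convex programs as exact polynomial-time primitives. Both algorithms are deterministic.

For fixed $\delta$, the sets $X$ and $\mathcal U$ have size polynomial in $n$, and the groups have bounded size. Algorithm 1 therefore runs in time polynomial in $n$, $d$ and $\log(\rho/\sigma)$. Algorithm 2 runs in time polynomial in $n$ and $d$. The degrees and the constant $C_\delta$ are very large, and we make no claim of practical efficiency.

| Method | List size | Error | Time | Requires $\epsilon$ |
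|---|---|---|---|---|
| [1], $\epsilon<1-1/\sqrt2$ | $1$ | $O(\sigma\sqrt\epsilon)$ | $\tilde O(nd)$ | No |
| [4], $\epsilon<1/2$ | $1$ | $O(\sigma\sqrt{\epsilon/(1-2\epsilon)})$ | polynomial | Yes |
| [8], [9] | $O(1/\alpha)$ | $O(\sigma/\sqrt\alpha)$ | $\tilde O(nd)\,\mathrm{poly}(1/\alpha)$ | Yes |
| Algorithm 1 | $(1+\delta)L^*(\alpha,\rho)$ | $(1+\delta)\rho$ | polynomial | No |
| Algorithm 2 | every $L>\epsilon/\alpha$ | (4) | polynomial | No |

## IV. Conclusion

We determined the exact asymptotic trade-off between list size and error for mean estimation under bounded covariance. Error $\rho$ requires $L^*(\alpha,\rho)$ list entries, and entries beyond position $2/\alpha$ give no further gain. Neither polynomial time nor ignorance of the outlier fraction increases this number asymptotically. For fixed $L$, our bounds match only up to a constant factor. Finding that constant, and approaching (2) in near-linear time, are left open.

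## References

[1] A. Deshmukh, J. Liu, V. V. Veeravalli, "Robust mean estimation in high dimensions: An outlier-fraction agnostic and efficient algorithm," arXiv:2102.08573.

[2] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart, "Robust estimators in high dimensions without the computational intractability," FOCS, 2016.

[3] K. Lai, A. Rao, S. Vempala, "Agnostic estimation of mean and covariance," FOCS, 2016.

[4] H. Chen, D. N. Sridharan, D. Steurer, "Outlier-robust mean estimation near the breakdown point via sum-of-squares," arXiv:2411.14305.

[5] A. Jain, A. Orlitsky, V. Ravindrakumar, "Robust estimation algorithms don't need to know the corruption level," 2022.

[6] M. Charikar, J. Steinhardt, G. Valiant, "Learning from untrusted data," STOC, 2017.

[7] I. Diakonikolas, D. Kane, A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," arXiv:1711.07211.

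[8] Y. Cherapanamjeri, S. Mohanty, M. Yau, "List decodable mean estimation in nearly linear time," arXiv:2005.09796.

[9] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian, "List-decodable mean estimation in nearly-PCA time," arXiv:2011.09973.

[10] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian, "Clustering mixture models in almost-linear time via list-decodable mean estimation," arXiv:2106.08537.

[11] D. Dmitriev et al., "Robust mixture learning when outliers overwhelm small groups," arXiv:2407.15792.

[12] Z. Chen, S. Compton, D. Kane, J. Li, "High-accuracy list-decodable mean estimation," arXiv:2511.17822.

[13] I. Diakonikolas, D. Kane, J. Lee, T. Pittas, "Clustering mixtures of bounded covariance distributions under optimal separation," arXiv:2312.11769.

[14] S. Johnson, "A new upper bound for error-correcting codes," IRE Trans. Inf. Theory, 1962.

[15] M. Bădoiu, K. Clarkson, "Smaller core-sets for balls," SODA, 2003.

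[16] A. Frieze, R. Kannan, "Quick approximation to matrices and applications," Combinatorica, 1999.

[17] S. Hopkins, J. Li, F. Zhang, "Robust and heavy-tailed mean estimation made simple, via regret minimization," NeurIPS, 2020.

[18] T. Gonzalez, "Clustering to minimize the maximum intercluster distance," Theoret. Comput. Sci., 1985.

[19] J. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

[20] B. Zhu, J. Jiao, J. Steinhardt, "Robust estimation via generalized quasi-gradients," Information and Inference, 2022.

## Appendix

### A. Technical preliminaries

**Conventions.** In Lemmas 2–7 and Appendix E, we have $\rho=1$ and $\tau\le1/100$. The letter $C$ denotes constants depending only on $\tau$, and $\sigma$ is small enough in terms of $\tau$. Put
$$D=\tau^{-3},\qquad\eta=\tau^7,\qquad\xi=\frac{\tau}{9D^2},\qquad K=\Big\lceil\frac{4D^2}{\eta\xi\tau}\Big\rceil.$$

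**Directions.** Let $\mathcal Z_0=X$ and $\mathcal Z_{k+1}=\mathcal Z_k\cup\{z+\xi(x-z):z\in\mathcal Z_k,\ x\in X\}$. Algorithm 1 uses
$$\mathcal U=\Big\{\pm\frac{x-z}{\|x-z\|}:x\in X,\ z\in\mathcal Z_K,\ z\ne x\Big\}.$$
This set has size polynomial in $|X|$.

**Components.** Join two datapoints if their distance is at most $\sigma\sqrt{2n}$. Any two points of a good set are joined, because their contribution to its scatter along their difference is at least $\|y_i-y_j\|^2/2$. So each good set lies in one connected component. Each component has diameter at most $\sigma n\sqrt{2n}$.

**Events.** Give $\Omega=[n]\times[0,1]$ the uniform probability $\mathsf P$, and let $y$ be the random vector $y(i,t)=y_i$. Suppose $m(x)\ge\alpha$. The constraints in (1) are homogeneous in $w=1-h$, so we may scale $w$ down to total weight $\alpha n$. The event $A_x=\{(i,t):t\le w_i\}$ then satisfies
$$
\mathsf P(A_x)=\alpha,\qquad \mathsf P\big(A_x\cap\{\langle u,y-x\rangle\ge e+s\}\big)\le\frac{\alpha\sigma^2}{s^2}\quad(u\in\mathcal U,\ s>0).\tag{5}
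$$
Now take two such events with parameters $(x,\alpha,e)$ and $(x',\alpha',e')$, where $\|x-x'\|\ge4\max(e,e')$. Split $\Omega$ by the hyperplane bisecting $x$ and $x'$, and apply (5) on each side. This gives
$$
\mathsf P(A_x\cap A_{x'})\le\frac{16\sigma^2(\alpha+\alpha')}{\|x-x'\|^2}.\tag{6}
$$

**The cost.** The function $\varphi$ in (3) is nondecreasing. If $\varphi(R)=0$, then $R\le1+8\tau$. If $\varphi(R)=1/g$, then $R>1$, $g\le2/\tau$ and
$$
1-\frac1g\ \le\ \tilde R^{-2}\ <\ \frac g{g+1}=\frac1{1+\varphi(R)}.\tag{7}
$$

### B. Technical lemmas

The first lemma combines the subspace filter of [9] with a multiplicative weights analysis as in [17].

**Lemma 1.** *For $\tau\in(0,1]$ there are $a_0\in(0,1)$ and an integer $t$ with the following property. Given $T\subseteq[n]$, $s>0$ and $a\le a_0$, one can compute an affine subspace $V$ and a set $X'\subset V$ of at most $\min(2a^{-t},n^t)$ points such that every $S\subseteq T$ with $|S|\ge a|T|$ and covariance at most $s^2I$ satisfies*
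$$
\operatorname{dist}(\mu_S,V)\le(1+\tau)\frac s{\sqrt a},\qquad\operatorname{dist}(\Pi_V\mu_S,X')\le\tau\frac s{\sqrt a}.
$$
*Here $\Pi_V$ is the orthogonal projection onto $V$. The time is polynomial in $n$, $d$, $\log(1/a)$ and $B=\operatorname{diam}\{y_i:i\in T\}^2/s^2$.*

*Proof.* Take $s=1$, and let $q$ be uniform on $S$. We maintain a distribution $p$ on $T$, initially uniform, such that $\mathrm{KL}(q\|p)\le\ln(1/a)$ for every admissible $S$. Let $\mu_p$ and $\Sigma_p$ be its mean and covariance.

Fix a unit vector $v$, and let $E=\{i:\langle v,y_i-\mu_S\rangle\ge-a^{-1/4}\}$. Chebyshev's inequality gives $q(E)\ge1-\sqrt a$. With $H$ the binary entropy, data processing gives
$$\ln(1/a)\ge q(E)\ln(1/p(E))-H(q(E)).$$
Hence $p(E)\ge(1-o(1))a$ as $a\to0$. By Chebyshev's inequality under $p$, for small enough $a_0$,
$$
\langle v,\mu_S-\mu_p\rangle\le a^{-1/4}+\sqrt{\frac{v^\top\Sigma_pv}{p(E)}}\le\Big(1+\frac\tau3\Big)\sqrt{\frac{\max(1,v^\top\Sigma_pv)}{a}}.\tag{8}
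$$

Let $r=\lceil8/(\tau a)\rceil$. Suppose $\Sigma_p$ has $r$ orthonormal eigenvectors $v_l$ with eigenvalues $\nu_l>1+\tau$. Define
$$f_i=\frac1r\sum_{l=1}^r\frac{\langle v_l,y_i-\mu_p\rangle^2}{\nu_l}\in[0,B].$$
Then $\mathsf E_pf=1$. The sum $\sum_l\langle v_l,\mu_S-\mu_p\rangle^2/\nu_l$ equals the maximum of $\langle v,\mu_S-\mu_p\rangle^2/(v^\top\Sigma_pv)$ over the span of the $v_l$, which is at most $2/a$ by (8). Therefore
$$\mathsf E_qf\le\frac1{1+\tau}+\frac2{ra}\le1-\frac\tau4.$$

Update $p_i\propto p_i\exp(-bf_i)$ with $b=\tau/(4B)$. The divergence changes by
$$
b\,\mathsf E_qf+\ln\mathsf E_p\exp(-bf)\le b\Big(1-\frac\tau4\Big)-b+\frac{b^2B}2=-\frac{b\tau}8.
$$
So the invariant is preserved. If an admissible $S$ exists, at most $32B\tau^{-2}\ln(1/a)$ updates occur, and we abort if this number is exceeded.

At termination, let $V$ be $\mu_p$ plus the span of the eigenvectors with eigenvalue above $1+\tau$. Then $\dim V<r$. Applying (8) to directions orthogonal to $V$ proves the first claim.

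For the second claim, put $b'=\tau/(5\sqrt a)$ and $t=\lceil450/\tau^3\rceil$. Form all $|T|^t$ averages of $t$-tuples of the points $\Pi_Vy_i$, $i\in T$. For a random tuple from $S$, the mean squared distance of the average to $\Pi_V\mu_S$ is at most $r/t\le b'^2/2$. So at least a fraction $a^t/2$ of all averages lie within $b'$ of $\Pi_V\mu_S$.

Call an average *popular* if at least a fraction $a^t/2$ of all averages lie within $2b'$ of it. Let $X'$ be a maximal set of popular averages with pairwise distances above $4b'$. Their balls of radius $2b'$ are disjoint, so $|X'|\le2a^{-t}$. Every average within $b'$ of $\Pi_V\mu_S$ is popular, so $X'$ has a point within $5b'$ of $\Pi_V\mu_S$. ∎

The next lemma shows that, outside a bounded number of balls, the averages of good sets can be located very accurately.

**Lemma 2.** *One can compute in polynomial time sets $Z_*$ and $X$, with $|Z_*|\le C$ and $|X|\le\sigma^{-C}$, such that every good set $S$ with $|S|\ge\sigma^2n$ satisfies*
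$$\operatorname{dist}(\mu_S,Z_*)\le1+6\tau\qquad\text{or}\qquad\operatorname{dist}(\mu_S,X)\le\tau.$$
*The second alternative holds whenever $|S|\ge\sigma n$.*

*Proof.* Discard the components with fewer than $\sigma^2n$ points. Let $J=\lceil64/\tau^2\rceil$, and call a subset $T$ of a component *light* if $|T|\le n/J$. To *decode* a light set, apply Lemma 1 to it with $s=\sqrt2\sigma$ and $a=J\sigma^2/2$, and add the output to $X$.

Suppose a light set $T$ contains at least half of $S$. Then $S\cap T$ has at least $a|T|$ points, its covariance is at most $2\sigma^2I$, and its average is within $\sqrt2\sigma$ of $\mu_S$. Decoding $T$ therefore gives a point within $6/\sqrt J+\sqrt2\sigma\le\tau$ of $\mu_S$.

Decode every light component. Fewer than $J$ components remain. On each of them, apply Lemma 1 with $s=\sigma$ and $a=\sigma^2$ to obtain $V$ and $X'$. Then repeat the following steps.

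- Choose a maximal $4\tau$-separated subset of $X'$. If it has fewer than $J$ points, add it to $Z_*$ and stop.
- Otherwise, partition the component into the Voronoi cells of $J$ of these points. One cell is light. Decode it, and delete its center from $X'$.

Suppose $S$ lies in this component, and let $x\in X'$ be within $\tau$ of $\Pi_V\mu_S$. If $x$ is never deleted, then $\operatorname{dist}(\mu_S,Z_*)\le(1+\tau)+\tau+4\tau$.

Otherwise, consider the step at which $x$ is deleted. A point $y_i$ of $S$ outside the cell of $x$ satisfies $\langle u,y_i-x\rangle\ge2\tau$, where $u$ is the direction from $x$ to one of the other centers. This direction is parallel to $V$, so $\langle u,\mu_S-x\rangle\le\tau$, and hence $\langle u,y_i-\mu_S\rangle\ge\tau$. By Chebyshev's inequality, at most a fraction $J\sigma^2/\tau^2\le1/2$ of $S$ lies outside the cell. The second alternative follows.

Finally, apply Lemma 1 to each retained component with $s=a=\sigma$, and add the output to $X$. If $|S|\ge\sigma n$, this gives a point within $3\sqrt\sigma\le\tau$ of $\mu_S$. The size bounds follow from Lemma 1 and $|Z_*|\le J^2$. ∎

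The hubs are built by an energy argument in the style of [16], using core-set steps as in [15]. For a finite set $Z$, let $z_x$ be a point of $Z$ nearest to $x$. Put $R_x=\|x-z_x\|$ and $v_x=(x-z_x)/R_x$. Call an ordered pair $(x,x')$ *bad* if
$$\|x-x'\|\le D,\qquad R_x>1,\qquad\langle v_x,x'-z_x\rangle>\tau.$$

**Lemma 3.** *For every nonempty $F\subseteq X$, one can compute a nonempty $Z\subseteq\mathcal Z_K$ with $|Z|\le2^{K+1}$ such that $F$ has at most $\eta|F|^2$ bad pairs.*

*Proof.* Start with a single point of $F$. If there are more than $\eta|F|^2$ bad pairs, some $x'$ is the second member of more than $\eta|F|$ of them. Add to $Z$ the point $x'$ and all points $z+\xi(x'-z)$, $z\in Z$.

Consider the energy $\sum_{x\in F}\min(R_x,2D)^2\le4D^2|F|$. No term increases. Let $(x,x')$ be bad. If $R_x\ge2D$, the term of $x$ falls by at least $3D^2$. Otherwise $\|x'-z_x\|\le3D$, and
$$
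\|x-z_x-\xi(x'-z_x)\|^2\le R_x^2-2\xi\tau+9\xi^2D^2=R_x^2-\xi\tau.
$$
So each round lowers the energy by more than $\eta\xi\tau|F|$, and there are at most $K$ rounds. Each round takes $|Z|$ to at most $2|Z|+1$. ∎

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_k\in(0,\tfrac12]\cup\{1\}$ and $Y=\sum_i\varphi_i$. Then*
$$
\sum_{i\ne j}\varphi_i\varphi_j\big(1+\max(\varphi_i,\varphi_j)\big)\ge4(Y-1),
$$
*where the sum is over ordered pairs.*

*Proof.* The case $k=0$ is trivial. If exactly $a\ge1$ of the numbers equal $1$, the left side is at least
$$2a(a-1)+4a(Y-a)\ge4(a-1)+4(Y-a)=4(Y-1).$$

Otherwise all the numbers are at most $1/2$. Replacing the maximum by the average bounds the left side below by $\sum_i\varphi_i(1+\varphi_i)(Y-\varphi_i)$. It suffices to show $(1+\varphi)(Y-\varphi)\ge4(Y-1)/Y$ for $0<\varphi\le1/2$, that is,
$$(1+\varphi)Y^2-(4+\varphi+\varphi^2)Y+4\ge0.$$
The discriminant is $\varphi(\varphi^3+2\varphi^2+9\varphi-8)$, which is negative. ∎

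The following lemma produces the exact constant.

**Lemma 5.** *For every $\alpha\in[\sigma^2,1]$, one can compute a set $Z'$ of at most $C\log(1/\sigma)$ points such that*
$$
\sum_{x\in F_\alpha}\varphi(\operatorname{dist}(x,Z'))\le\frac{L^*(\alpha,1)}{1-\tau}.
$$

*Proof.* Start with $F=F_\alpha$. Compute $Z$ by Lemma 3, add it to $Z'$, and put $\varphi_x=\varphi(R_x)$. If more than half of $F$ has $\varphi_x=0$, delete those points and repeat. There are at most $1+\log_2|X|$ rounds, which gives the size bound.

Since $\varphi$ is nondecreasing, it suffices to bound $\sum_{x\in F}\varphi_x$ for the final $F$, which we may assume is nonempty. Put
$$\Phi=\alpha\sum_{x\in F}\varphi_x,\qquad\beta=\sigma^2/\alpha,\qquad F^+=\{x\in F:\varphi_x>0\}.$$
We have $|F^+|\ge|F|/2$, and nonzero costs are at least $\tau/2$. Hence $|F|\le4\Phi/(\alpha\tau)$.

*Overlaps.* For $x\in F^+$, take the event $A_x$ of probability $\alpha$ and trim it to
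$$A'_x=A_x\cap\{\langle v_x,y-x\rangle>-2\tau\}.$$
By (5), $\mathsf P(A'_x)\ge\alpha(1-\sigma^2/\tau^2)\ge(1-\tau)\alpha$.

Call two distinct points of $F^+$ a *regular* pair if they are within distance $D$ and neither ordering is bad. For a regular pair, $\langle v_x,x-x'\rangle\ge R_x-\tau$. So $\langle v_x,y-x'\rangle\ge R_x-3\tau$ on $A'_x$. Apply (5) to the candidate $x'$ in the direction $v_x$, and then use (7):
$$
\mathsf P(A'_x\cap A'_{x'})\le\frac{\alpha\sigma^2}{(R_x-4\tau)^2}\le\frac{\alpha\sigma^2}{(1+2\tau)^2(1+\varphi_x)}.
$$
The same bound holds with $\varphi_{x'}$ in place of $\varphi_x$.

Let $W_{xx'}=\varphi_x\varphi_{x'}(1+\max(\varphi_x,\varphi_{x'}))\le2$, and consider the sum over ordered pairs in $F^+$,
$$\Gamma=\sum_{x\ne x'}W_{xx'}\,\mathsf P(A'_x\cap A'_{x'}).$$
The regular pairs contribute at most $\beta\Phi^2/(1+2\tau)^2$.

Every other pair is either at distance above $D$, or is one of at most $2\eta|F|^2$ pairs with a bad ordering. The latter are still at distance above $4\tau$. By (6), all these pairs together contribute at most
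$$
\alpha\sigma^2|F|^2\Big(\frac{64}{D^2}+\frac{8\eta}{\tau^2}\Big)\le\beta\Phi^2\big(1024\tau^4+128\tau^3\big)\le\frac\tau2\beta\Phi^2.
$$
Since $(1+2\tau)^{-2}+\tau/2<(1-\tau)^2$, we obtain
$$\Gamma<\beta(1-\tau)^2\Phi^2.\tag{9}$$

*Counting.* Retain each $x\in F^+$ independently with probability $\pi\in(0,1]$, and draw $\omega$ from $\Omega$. Apply Lemma 4 to the costs of the retained $x$ with $\omega\in A'_x$. Taking expectations and using (9),
$$
4\big(\pi(1-\tau)\Phi-1\big)\le\pi^2\Gamma<\beta\big(\pi(1-\tau)\Phi\big)^2.
$$
Thus $4(z-1)<\beta z^2$ for every $z\in(0,(1-\tau)\Phi]$. Equality holds at $z=2/(1+\sqrt{1-\beta})=\alpha L^*(\alpha,1)$. Therefore $(1-\tau)\Phi<\alpha L^*(\alpha,1)$. ∎

**Lemma 6.** *Any finite set of points $x$ with $\varphi(\|x-z\|)=1/g$, for a common point $z$, can be split in polynomial time into at most $C$ singletons and groups of $g$ points, each group lying in a ball of radius $1+8\tau$.*

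*Proof.* The case $g=1$ is trivial. For $g\ge2$, (7) places all the points within $R=(1+6\tau)\sqrt{g/(g-1)}$ of $z$.

Among any $k$ points of this ball, the average squared distance is at most $2R^2k/(k-1)$. So among any $\lceil1+1/\tau\rceil$ of them, two are at squared distance at most $2R^2(1+\tau)$. Since $g\le2/\tau$, Ramsey's theorem shows that any $C$ of the points contain $g$ whose pairwise squared distances all obey this bound.

Jung's theorem states that $g$ points of diameter $\Delta$ lie in a ball of radius $\Delta\sqrt{(g-1)/(2g)}$. Here that radius is at most $(1+6\tau)\sqrt{1+\tau}\le1+8\tau$. Extract such groups by exhaustive search until fewer than $C$ points remain. ∎

**Lemma 7.** *If $\sigma^{3/2}\le\alpha\le 1$, then $|F_\alpha|\le(1+\tau)/\alpha$.*

*Proof.* Otherwise choose $k=\lfloor(1+\tau)/\alpha\rfloor+1\le3/\alpha$ members. By (6), their events overlap pairwise by at most $2\alpha\sigma^2/\tau^2$. Their union then has probability at least
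$$k\alpha-k^2\alpha\sigma^2/\tau^2>1+\tau-9\sqrt\sigma/\tau^2>1,$$
which is impossible. ∎

### C. Proof of Theorem 1

We use Theorems 2 and 3, which are proved below.

*Lower bound.* Part 2 of Theorem 2, with $N=2gL$ and $g\to\infty$, gives the lower bound $1$ for every $\lambda$.

For $\lambda<2$, fix $\lambda'\in(\max(\lambda,1),2)$ and apply part 1 with $N=\lceil\lambda'/\alpha\rceil$. The probability $1-L/N$ stays bounded away from zero, and $\theta\to2-2/\lambda'$. The forced error is $(1+o(1))\kappa(\lambda')\sigma/\sqrt\alpha$. Let $\lambda'$ decrease to $\max(\lambda,1)$.

*Upper bound.* Fix $\kappa'>\kappa''>\kappa(\lambda)$ and a small $\delta$. Let $M$ be the number of inliers. Let $S$ consist of the inliers with $\|y_i-\mu\|^2\le20\sigma^2d/\delta$. By Markov's inequality, each inlier is excluded with probability at most $\delta/20$.

The matrix Chernoff bound [19] states the following. For independent $d\times d$ matrices $0\preceq G_i\preceq RI$ with $\sum_i\mathsf EG_i\preceq\Lambda I$, and $0<u\le1$,
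$$\Pr\Big\{\lambda_{\max}\Big(\sum_iG_i\Big)>(1+u)\Lambda\Big\}\le d\exp\big(-u^2\Lambda/(3R)\big).$$
Suppose $\alpha n$ is at least a large constant times $\delta^{-3}d\log(d/\zeta)$. The scalar and matrix Chernoff bounds then show that, with probability at least $1-\zeta$,
$$
M\ge(1-\tfrac\delta2)\alpha n,\qquad|S|\ge(1-\tfrac\delta{10})M,\qquad\sum_{i\in S}(y_i-\mu)(y_i-\mu)^\top\preceq(1+\tfrac\delta2)\sigma^2MI.
$$
On this event, $|S|\ge(1-\delta)\alpha n$, the set $S$ is good for the variance bound $(1+\delta)\sigma^2$, and $\|\mu_S-\mu\|\le2\sigma$.

Run Algorithm 1 with this variance bound and $\rho=\kappa''\sigma/\sqrt\alpha$. For small $\alpha$, Theorem 3 gives an entry within $(1+\delta)\rho+2\sigma$ of $\mu$. As $\delta\to0$, $\alpha$ times the bound on its position tends to
$$\frac2{1+\sqrt{1-\kappa''^{-2}}}<\frac2{1+\sqrt{1-\kappa(\lambda)^{-2}}}=\min(\lambda,2).$$
So for a small fixed $\delta$ and all small $\alpha$, this entry is among the first $L$, and its error is at most $\kappa'\sigma/\sqrt\alpha$. ∎

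*Proof of Remark 2.* For the upper bound, truncate the $n$ original points at $\|y_i-\mu\|^2\le20\sigma^2d/(\delta\alpha)$. The same Chernoff bounds show that at most $\delta\alpha n/10$ points are lost, and that the scatter of the rest about $\mu$ is at most $(1+\delta/2)\sigma^2nI$. Those that are not replaced form a good set for the variance bound $(1+\delta)\sigma^2/\alpha$. Its average is within $2\sigma/\sqrt\alpha=o(\sigma/\alpha)$ of $\mu$, and the argument above applies.

For the lower bound, apply Theorem 2 with inlier fraction $\alpha'=(1+\delta)\alpha$ and variance bound $\sigma^2/\alpha'$. Mix each inlier distribution, with weight $\alpha'$, with an atom at its own mean. The mixture has covariance at most $\sigma^2I$. The adversary replaces the copies of the atom, of which there are at most $\epsilon n$ with probability tending to $1$ as $n\to\infty$. Finally let $\delta\to0$. ∎

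### D. Proof of Theorem 2

Let $A$ be a random subset of $[N]$ that contains each $j$ with probability $\alpha$. Let $Q$ be the law of $R\mathbf 1_A$, where $R>0$. Let $P_j$ be its conditional law given $j\in A$, and let $\mu_j$ be the mean of $P_j$.

For every $j$, we have $Q=\alpha P_j+(1-\alpha)Q_j$ for some distribution $Q_j$. So an i.i.d. sample from $Q$ is an $\epsilon$-contaminated sample for every $P_j$. Suppose that no point is at distance less than $\rho$ from more than $g$ of the $\mu_j$. Averaging over $j$ shows that, for some $j$, the error is at least $\rho$ with probability at least $1-gL/N$.

1. Let $A$ be a uniform pair with probability $N\alpha-1$, and a uniform singleton otherwise. Given $j\in A$, there is a second element with probability $\theta$, and it is uniform among the others. Hence the covariance of $P_j$ is at most $\frac{R^2\theta}{N-1}I$. Take $R^2=\sigma^2(N-1)/\theta$. The means are at pairwise distance $\sqrt2R(1-\frac\theta{N-1})$, and no point is at less than half this distance from two of them.

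2. Include each element of $[N]$ independently, and take $R^2=\sigma^2/(\alpha\epsilon)$. The covariance of $P_j$ is then at most $\sigma^2I$. The vectors $\mu_j-\alpha R\mathbf 1$ are orthogonal and have length $\epsilon R=\sigma\sqrt{\epsilon/\alpha}$. The mean squared distance from any point to $g$ of the means is therefore at least $(1-1/g)\sigma^2\epsilon/\alpha$.

3. Let $A$ be a uniform singleton with probability $N\alpha$, and empty otherwise. Each $P_j$ is a point mass, so $R$ can be arbitrarily large. ∎

### E. Proof of Theorem 3

Rescale to $\rho=1$, and write $L^*(\alpha)=L^*(\alpha,1)\ge1/\alpha$. The number of levels is at most $C\log(1/\sigma)$. By Lemmas 2, 5 and 6, the total number of hubs and leftover singletons is at most
$$C\log^3(1/\sigma)\le\tau/\sigma.\tag{10}$$

Let $S$ be good, with $\alpha=|S|/n\ge\sigma^2$. If $\mu_S$ is within $\tau$ of some $x\in X$, then $m(x)\ge\alpha$. By Step 2, $\mu_S$ is then within $5\tau$ of $F_\alpha$.

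*Case $\alpha\ge\sigma$.* Such an $x$ exists by Lemma 2. The output begins with $F_\alpha$, which has at most $(1+\tau)/\alpha$ points by Lemma 7. This proves the claim.

*Case $\alpha<\sigma$.* Choose $k$ with $\alpha_k\le\alpha<\alpha_{k+1}$. Consider the prefix of the output consisting of $F_\sigma$, the hubs, and all entries of level at least $k$. Let $\ell$ be its length.

Every point of $F_{\alpha_k}$ is within $1+8\tau$ of this prefix. Indeed, it is listed itself, or has cost zero and is near a hub, or belongs to a group. By Lemma 2, $\mu_S$ is within $1+6\tau$ of $Z_*$ or within $5\tau$ of $F_{\alpha_k}$. So the prefix has an entry within $1+13\tau\le1+\delta$ of $\mu_S$.

It remains to bound $\ell$. Suppose first that $\alpha_k\ge\sigma^{3/2}$. Each entry other than a hub accounts for a distinct member of $F_{\alpha_k}$. Lemma 7 and (10) give $\ell\le(1+2\tau)/\alpha_k$.

Suppose next that $\alpha_k<\sigma^{3/2}$. Each group has total cost one. Costs measured from $Z$ are at most those measured from $Z_k$. Lemmas 5 and 7 and (10) therefore give
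$$
\ell\le\frac{1+2\tau}\sigma+\frac{L^*(\alpha_k)}{1-\tau}\le(1+3\tau)L^*(\alpha_k),
$$
where we used $1/\sigma\le\sqrt\sigma/\alpha_k$.

In both situations $\ell\le(1+3\tau)L^*(\alpha_k)$. Since $0\le\sigma^2/\alpha_k-\sigma^2/\alpha\le\tau$, formula (2) gives $L^*(\alpha_k)\le(1+\tau)(1+\sqrt\tau)L^*(\alpha)$. With $\tau=\delta^2/100$, we conclude that $\ell\le(1+\delta)L^*(\alpha)$. ∎

### F. Proof of Theorem 4

For Step 1, apply Lemma 1 to each component with $\tau=1$, $s=\sigma$ and $a=a_0\alpha$. This gives $C_0=3/\sqrt{a_0}$. Put $C_1=\max(64,16C_0^2)$.

*The scores sum to at most one.* Let $(x_j,\alpha_j)$ be the $j$-th pair chosen in Step 3. Let $s_j$ be its score at that time, $d_j$ its distance to the earlier entries, and $A_j$ its event. Scores only decrease as the list grows, so $s_1\ge s_2\ge\cdots$. Also $s_j\le\alpha_j\le2s_j$.

We show by induction that $\mathsf P(A_1\cup\dots\cup A_j)\ge s_1+\dots+s_j$. This is clear for $j=1$. For $i<j$, we have $\alpha_i\ge s_i\ge\alpha_j/2$. Eligibility gives $d_j^2\ge2C_1\sigma^2/\alpha_j$, so $d_j\ge4\max(e_{\alpha_i},e_{\alpha_j})$. By (6) and the induction hypothesis,
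$$
\sum_{i<j}\mathsf P(A_i\cap A_j)\le\frac{16\sigma^2}{d_j^2}\sum_{i<j}4s_i\le\frac{C_1\sigma^2}{d_j^2}.
$$
So $A_j$ adds probability at least $s_j$ to the union, which completes the induction. In particular, $s_j\le1/j$, and the list has at most $2n$ entries.

*The error before Step 4.* Put $\alpha=1-\epsilon$ and
$$\gamma=\alpha-\frac1{L+1}=\frac L{L+1}-\epsilon.$$
Some kept pair $(x,\alpha)$ has $\|x-\mu_S\|\le e_\alpha$. Let $\Delta$ be the distance from $x$ to the first $L$ entries, or to the whole list if it is shorter.

If the pair is then ineligible, $\Delta^2<2C_1\sigma^2/\alpha$. Otherwise its score is at most $s_{L+1}\le1/(L+1)$, so $\Delta^2\le C_1\sigma^2/\gamma$. In both cases the error is at most $C_2\sigma/\sqrt\gamma$, where $C_2=C_0+\sqrt{2C_1}$.

*Step 4.* Following [1], minimize $\|h\|_1$ over $h\in[0,1]^n$ subject to
$$\sum_i(1-h_i)(y_i-x_1)(y_i-x_1)^\top\preceq(1+4C_2^2)\sigma^2nI.$$
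If $\|h\|_1\le n/4$, replace $x_1$ by the average of the datapoints with weights $1-h_i$. The constraint shows that this moves $x_1$ by $O(\sigma)$. So (4) holds for $\epsilon\ge1/4$.

For $\epsilon<1/4$, the case $L=1$ above gives $\|x_1-\mu_S\|\le2C_2\sigma$ before the replacement. The indicator of the complement of $S$ is therefore feasible, and $\|h\|_1\le\epsilon n$. The normalized weights and the uniform distribution on $S$ are then at total variation distance at most $\epsilon/(1-\epsilon)$, and both have covariance $O(\sigma^2)I$.

By [20, Lemma 2.2], two distributions at total variation distance at most $v<1$, with covariances at most $s^2I$, have means within $2s\sqrt{v/(1-v)}$. So the new $x_1$ has error $O(\sigma\sqrt\epsilon)$, which proves (4).

*The converse.* If $\gamma\le0$, use part 3 of Theorem 2 with $N=L+1$.

If $\gamma\ge\alpha/4$, part 2 with $N=2gL$ and $g\to\infty$ gives
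$$\mathcal E\ge\sigma\sqrt{\epsilon/\alpha}\ge\tfrac12\sigma\sqrt{\epsilon/\gamma}.$$

If $0<\gamma<\alpha/4$, use part 1 with $N=L+1$. Then $1<N\alpha<4/3$, $\theta=2\gamma/\alpha<1/2$ and $L\alpha>1/2$. Hence
$$
\mathcal E\ge\frac\sigma2\sqrt{\frac{L\alpha}{4\gamma}}\ge\frac\sigma6\sqrt{\frac\epsilon\gamma}.\qquad∎
$$
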